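\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\St}{\mathrm{St}}

\title{Stable Agreements by Deletion of Contracts:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties choose from a finite set of contracts, by choice functions that satisfy
substitutability and irrelevance of rejected contracts.
In this setting Lehmann, following Blair, showed that the stable agreements form a
non-empty lattice, which the two parties order in opposite ways.
He also showed that deferred acceptance finds, in a linear number of rounds, both the best
stable agreement for the proposing party and the meet of two given stable agreements.
A short proof of all these statements is given, directly from the axioms.
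A single lemma on offers shows that deleting rejected offers does not change the set of stable
agreements, and that the common lower bounds of two stable agreements are the stable
agreements of a restricted problem.
No fixed-point theorem, path independence identity or weakened notion of stability is used.
\end{abstract}

\section{Introduction} \label{sec:intro}
The basic facts of two-sided matching are that stable solutions exist, that the two sides
rank them in opposite ways and that they form a lattice.
They have been proved many times, and only the proofs that bear on the present one are
recalled here.

Gale and Shapley~\cite{GS} introduced deferred acceptance and showed that it gives the
proposing side its best stable matching.
The lattice of stable marriages is due to Conway, see~\cite{Knuth}.
For many-to-many matching with substitutable preferences, Roth~\cite{Roth} proved existence
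and Blair~\cite{Blair} found the order under which the stable solutions form a lattice.
Alkan and Gale~\cite{AG} and Chambers and Yenmez~\cite{CY} took choice functions as
primitive, and Hatfield and Milgrom~\cite{HM} put contracts at the center of the theory.
Lehmann~\cite{Lehmann} stated the results for two choice functions on an unstructured finite
set, and obtained both the extremal solution and the lattice operations from one algorithm.

Shorter proofs go through an auxiliary ordered set.
Fleiner~\cite{Fleiner03}, like Adachi~\cite{Adachi} for marriages, applied Tarski's theorem
to a monotone map on pairs; see also~\cite{FJ}.
Danilov and Koshevoy~\cite{DK} used semi-stable pairs, and Bonifacio, Juarez and
Manasero~\cite{BJM} used quasi-stable matchings.
For existence, Yang~\cite{Yang} used quasi-stable sets and Danilov~\cite{Danilov} ample sets.
The simplest proof known to us of existence, opposition and the lattice structure together is
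that of Danilov and Shamkanov~\cite{DS}.
They construct an order isomorphism between the stable solutions and the fixed points of a
composition of two desirability operators, and then apply Tarski's theorem.

The algorithmic literature has another idea: delete pairs in a way that leaves the set of
stable matchings as it was.
For preference lists it appears in~\cite{Irving, BR, GNY}, and Irving and Leather~\cite{IL}
shorten the lists in order to isolate a part of the lattice.
Fleiner~\cite{Fleiner10} carried Irving's algorithm over to roommates whose choice functions are
substitutable and satisfy the law of aggregate demand.
The present proof follows this idea.

\section{About this paper} \label{sec:this}
\subsection{Goals and summary} \label{sec:goals}
The goal is a simpler proof of the main result of~\cite{Lehmann}, which is stated there as
Corollary~1 and Theorems~2--4.
For a finite set of contracts and two coherent choice functions it says that
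\begin{enumerate}
\item the two preference relations are inverse partial orders on the stable agreements,
\item the algorithm, started from all the contracts, returns the stable agreement that is best for
side~1 and worst for side~2, and
\item started from a suitable subset, it returns the greatest lower bound of two given
stable agreements, so that the stable agreements form a lattice.
\end{enumerate}

Write $\St(Z)$ for the family of stable agreements of the problem in which only the contracts of
$Z$ exist.
We prove two identities.
A round of the algorithm replaces $Z$ by a set $Z'$ with $\St(Z') = \St(Z)$.
The common lower bounds of two stable agreements form the family $\St(W)$ for a certain set $W$.
Once nothing is left to delete, side~1's own choice is evidently the greatest stable agreement.
By the first identity every $\St(Z)$ therefore has a greatest element, and by the second meets exist.

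The algorithm and the set $W$ are taken from~\cite{Lehmann}, and the principle of deletion from the
works cited above.
What is contributed here is the observation that both identities, and the opposition of the
orders, are direct applications of one short lemma, Lemma~\ref{le:offer}.

\subsection{Plan of this paper} \label{sec:plan}
Sections~\ref{sec:choice}, \ref{sec:agreement} and~\ref{sec:algorithm} define the choice functions,
the problem and the algorithm.
Section~\ref{sec:properties} contains the proof, which relies on no outside result.
Section~\ref{sec:conclusion} compares it with the proof of~\cite{DS}.
Appendix~\ref{app:infinite} treats infinite sets of contracts, with Cumulativity as an axiom.

\section{Coherent choice functions} \label{sec:choice}
Let $X$ be a finite set of contracts.
We write $A + x$ for $A \cup \{x\}$.

\begin{definition} \label{def:coherent}
A function $f : 2^{X} \rightarrow 2^{X}$ is {\em coherent} iff, for all $A, B \subseteq X$:
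\begin{itemize}
\item {\bf (Contraction)} $f(A) \subseteq A$,
\item {\bf (Irrelevance of rejected contracts, IRC)} $x \in A - f(A)$ implies
$f(A - \{x\}) \subseteq f(A)$,
\item {\bf (Substitutes)} $B \subseteq A$ implies $B \cap f(A) \subseteq f(B)$.
\end{itemize}
\end{definition}

IRC will be used only in the following standard form.

\begin{lemma}[Cumulativity] \label{le:cum}
If $f$ is coherent and $f(A) \subseteq B \subseteq A$, then $f(B) = f(A)$.
\end{lemma}
\begin{proof}
If $x \in A - f(A)$, then $f(A - \{x\}) = f(A)$: IRC gives one inclusion and Substitutes the other.
Remove the elements of $A - B$ one at a time.
\end{proof}

\section{The agreement problem} \label{sec:agreement}
From now on two sides are given, with coherent choice functions $f_{1}$ and $f_{2}$ on $X$.
Say that side $i$ {\em wants $x$ at $A$} iff $x \in f_{i}(A + x)$.
Such a contract is called desirable in~\cite{Danilov, DS}.
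For $x \in A$ the condition is just $x \in f_{i}(A)$.
In these words Substitutes reads:
\begin{quote}
{\bf (S)} If side $i$ wants $x$ at $A$, in particular if $x \in f_{i}(A)$, then it wants $x$ at
every subset of $A$.
\end{quote}

\begin{definition} \label{def:stable}
A set $A$ is an {\em agreement} iff $f_{1}(A) = f_{2}(A) = A$.
A contract $x$ {\em blocks} a set $A$ iff $x \notin A$ and both sides want $x$ at $A$.
For $Z \subseteq X$, $\St(Z)$ is the family of agreements $A \subseteq Z$ that no contract of $Z$
blocks.
The members of $\St(X)$ are the {\em stable agreements}.
\end{definition}

Stability is also phrased in~\cite{Lehmann} as the absence of a non-empty set $B$, disjoint from $A$,
with $B \subseteq f_{1}(A \cup B) \cap f_{2}(A \cup B)$.
This is the same condition: by (S) each element of such a $B$ blocks $A$, and if $x$ blocks $A$ then
$\{x\}$ is such a $B$.

Sets are compared by Blair's relation.

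\begin{definition} \label{def:order}
$A \leq_{i} B$ iff $f_{i}(A \cup B) = f_{i}(B)$.
\end{definition}
When $B$ is an agreement this means $f_{i}(A \cup B) = B$.

\section{The algorithm} \label{sec:algorithm}
Let $Z$ be the set of contracts still available.
In one round side~1 offers $T = f_{1}(Z)$, and the offers that side~2 rejects from $T$ are deleted.
What remains is
\begin{equation} \label{eq:round}
Z' \: = \: (Z - f_{1}(Z)) \cup f_{2}(f_{1}(Z)).
\end{equation}
Thus $Z' \subseteq Z$ and $Z - Z' = T - f_{2}(T)$.
Given any $Z \subseteq X$, put $Z_{0} = Z$ and $Z_{j+1} = Z_{j}'$.
The sequence decreases, so $Z_{n+1} = Z_{n}$ for some $n \leq |Z|$.
The output of the algorithm is $S(Z) = f_{1}(Z_{n})$.

\section{Properties of the algorithm} \label{sec:properties}
Section~\ref{sec:offer} proves the lemma on offers.
Each of the three sections after it applies the lemma once, to $T = B$, to $T = f_{1}(Z)$ and
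to $T = B \cup C$.

\subsection{A lemma on offers} \label{sec:offer}
The next lemma is a relative of Lemmas~12 and~20 of~\cite{Lehmann}.
The difference is that $A$ need not be stable: only the contracts of $f_{2}(T)$ are
tested against it.
This is what lets us apply it to agreements that are known to be stable only in a restricted problem.

\begin{lemma} \label{le:offer}
Let $A, T \subseteq X$.
Assume that side~1 wants every contract of $T$ at $A$, and that no contract of $f_{2}(T)$ blocks $A$.
Then $T \leq_{2} A$, and every contract that side~2 wants at $A$ it also wants at $T$.
\end{lemma}
\begin{proof}
Let $A \subseteq V \subseteq X$.
A contract of $f_{2}(V \cup T) - V$ would lie in $T - A$, and by (S) side~2 would want it both at $T$
and at $A$.
It would thus be a contract of $f_{2}(T)$ that blocks $A$.
Hence $f_{2}(V \cup T) \subseteq V$, and $f_{2}(V \cup T) = f_{2}(V)$ by Cumulativity.

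The case $V = A$ is the first claim.
If side~2 wants $x$ at $A$, the case $V = A + x$ gives $x \in f_{2}(V \cup T)$, and by (S) side~2
wants $x$ at $T$.
\end{proof}

\subsection{Ordering stable agreements} \label{sec:ordering}
\begin{theorem} \label{the:order}
On $\St(X)$ the relations $\leq_{1}$ and $\leq_{2}$ are partial orders, and $A \leq_{1} B$ iff
$B \leq_{2} A$.
\end{theorem}
\begin{proof}
Reflexivity is clear, and $A \leq_{i} B \leq_{i} A$ gives $A = f_{i}(A \cup B) = B$.
Let $A \leq_{i} B \leq_{i} C$ and $x \in f_{i}(A \cup B \cup C)$.
By Substitutes, $x \in A$ implies $x \in f_{i}(A \cup B) = B$, and $x \in B$ implies
$x \in f_{i}(B \cup C) = C$.
So $f_{i}(A \cup B \cup C) \subseteq C$, and Cumulativity gives
$f_{i}(A \cup C) = f_{i}(A \cup B \cup C) = f_{i}(C)$.

If $A \leq_{1} B$, then by (S) side~1 wants every contract of $B = f_{1}(A \cup B)$ at $A$.
Nothing blocks $A$, so Lemma~\ref{le:offer} with $T = B$ gives $B \leq_{2} A$.
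For the converse, exchange the sides.
\end{proof}

\subsection{The extremal stable agreement} \label{sec:extremal}
A round of the algorithm neither destroys nor creates a solution.

\begin{lemma} \label{le:round}
For every $Z \subseteq X$, $\St(Z') = \St(Z)$.
\end{lemma}
\begin{proof}
Let $A$ belong to either family, and let $T = f_{1}(Z)$.
Since $A \subseteq Z$, by (S) side~1 wants every contract of $T$ at $A$.
Since $f_{2}(T) \subseteq Z' \subseteq Z$, no contract of $f_{2}(T)$ blocks $A$.
Side~2 wants no contract of $Z - Z' = T - f_{2}(T)$ at $T$, so by Lemma~\ref{le:offer} it wants none
of them at $A$.
These contracts therefore neither belong to $A = f_{2}(A)$ nor block $A$, and $A$ belongs to both families.
\end{proof}

In the marriage problem: if a woman is the first choice of two men, her match with the one she likes less
can be struck from the problem.

\begin{theorem} \label{the:extremal}
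For every $Z \subseteq X$, $S(Z) \in \St(Z)$ and $A \leq_{1} S(Z)$ for all $A \in \St(Z)$.
In particular $S(X)$ is a stable agreement, and every stable agreement $A$ satisfies
$A \leq_{1} S(X)$ and $S(X) \leq_{2} A$.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:round} we may replace $Z$ by $Z_{n}$, and so assume $Z' = Z$.
Then $S = S(Z) = f_{1}(Z)$ satisfies $f_{2}(S) = S$, and Cumulativity gives $f_{1}(V \cup S) = S$
for every $V \subseteq Z$.
With $V = \emptyset$ this shows that $S$ is an agreement, with $V = \{x\}$ that no $x \in Z$
blocks $S$, and with $V = A$ that $A \leq_{1} S$.
The claim about $\leq_{2}$ follows from Theorem~\ref{the:order}.
\end{proof}

\subsection{The lattice structure} \label{sec:lattice}
Fix stable agreements $B$ and $C$.
As in~\cite{Lehmann}, let $W = I(B) \cap I(C)$, where
\[
I(B) \: = \: B \cup \{ x \in X \mid \mbox{side~1 does not want $x$ at $B$} \}.
\]

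\begin{lemma} \label{le:lower}
$\St(W) = \{ A \in \St(X) \mid A \leq_{1} B \mbox{ and } A \leq_{1} C \}$.
\end{lemma}
\begin{proof}
If $A \subseteq I(B)$, then $f_{1}(A \cup B) \subseteq B$ by (S), and $A \leq_{1} B$ by Cumulativity.
If $A \leq_{1} B$, then Cumulativity gives $f_{1}(B + x) = B$ for all $x \in A$, and $A \subseteq I(B)$.
The same holds for $C$.
So the right-hand side consists of the stable agreements contained in $W$, and we only need to show
that no contract outside $W$ blocks a given $A \in \St(W)$.

Let $T = B \cup C$.
Since $B = f_{1}(A \cup B)$ and $C = f_{1}(A \cup C)$, by (S) side~1 wants every contract of $T$ at $A$.
Consider any $x \notin W$, say $x \notin I(B)$.
Then $x \notin B$ and side~1 wants $x$ at $B$.
As $x$ does not block $B$, side~2 does not want $x$ at $B$, nor, by (S), at $T$.
In particular $f_{2}(T) \subseteq W$, so no contract of $f_{2}(T)$ blocks $A$.
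Lemma~\ref{le:offer} now shows that side~2 wants no $x \notin W$ at $A$.
\end{proof}

\begin{theorem} \label{the:lattice}
The set $S(W)$ is a stable agreement, and it is the greatest lower bound of $B$ and $C$ in
$(\St(X), \leq_{1})$.
The stable agreements form a non-empty lattice under each of $\leq_{1}$ and $\leq_{2}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{the:extremal}, $S(W)$ is the greatest element of $\St(W)$, which by
Lemma~\ref{le:lower} is the set of common lower bounds of $B$ and $C$ in $\St(X)$.
Exchanging the sides gives a greatest lower bound for $\leq_{2}$, which by Theorem~\ref{the:order} is a
least upper bound for $\leq_{1}$.
Finally, $\St(X)$ contains $S(X)$.
\end{proof}

\section{Conclusion} \label{sec:conclusion}
For finitely many contracts and coherent choice functions, the opposition of interests, the extremal
property of the algorithm and the lattice structure all follow from Lemma~\ref{le:offer}.
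Four short lemmas take the place of the twenty-four that precede the lattice theorem
in~\cite{Lehmann}.

The more demanding comparison is with~\cite{DS}.
Let $D_{i}(A)$ be the set of contracts that side $i$ wants at $A$.
The argument there has five stages:
\begin{enumerate}
\item path independence is derived, and from it the identity $D_{i}(f_{i}(A)) = D_{i}(A)$;
\item the stable agreements are put in bijection with the fixed points of $D_{1} \circ D_{2}$;
\item the bijection is shown to carry Blair's order to inclusion;
\item Tarski's theorem, in its full lattice form, supplies existence and the lattice structure;
\item a further argument shows what the iteration of $D_{1} \circ D_{2}$ computes.
\end{enumerate}
Here Lemma~\ref{le:offer} takes the place of the first stage.
There is no second ordered set, and hence no bijection to construct and no order to transport.
Tarski's theorem is neither cited nor reproved: we never need a map to be monotone, and we never
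compare the offers of two different rounds.
Nor is the algorithm a separate matter, since Lemma~\ref{le:round} and Theorem~\ref{the:extremal} give
existence, optimality and the correctness of~(\ref{eq:round}) together.
The fixed-point method of~\cite{DS} also covers contracts of variable intensity, which are not
considered here.

\appendix
\section{Infinitely many contracts} \label{app:infinite}
The result of~\cite{Lehmann} concerns finite sets, but the proofs of~\cite{DK, DS} allow $X$ to be
infinite when Cumulativity is taken as an axiom.
One more application of Lemma~\ref{le:offer} covers that case too.

\begin{theorem} \label{the:infinite}
Let $X$ be any set, and let $f_{1}$ and $f_{2}$ satisfy Contraction, Substitutes and Cumulativity.
Then $\St(X)$ is a non-empty complete lattice under the inverse orders $\leq_{1}$ and $\leq_{2}$.
\end{theorem}
\begin{proof}
Finiteness was used only for Lemma~\ref{le:cum} and for the termination of the algorithm.
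Continue the sequence $Z_{0} = Z, Z_{1}, \ldots$ through the ordinals, with
$Z_{\lambda} = \bigcap_{\alpha < \lambda} Z_{\alpha}$ at limits.
It decreases, so it is eventually constant.
We show by induction that $\St(Z_{\alpha}) = \St(Z)$.
Lemma~\ref{le:round} handles successors.

Let $\lambda$ be a limit.
A member of $\St(Z)$ is contained in every $Z_{\alpha}$ with $\alpha < \lambda$, so it belongs to
$\St(Z_{\lambda})$.
Conversely, let $A \in \St(Z_{\lambda})$ and $T = \bigcup_{\alpha < \lambda} f_{1}(Z_{\alpha})$.
By (S), side~1 wants every contract of $T$ at $A$.
Each $x \in Z - Z_{\lambda}$ was rejected by side~2 from some $f_{1}(Z_{\alpha}) \subseteq T$, so by (S)
side~2 does not want it at $T$.
Hence $f_{2}(T) \subseteq Z_{\lambda}$, and by Lemma~\ref{le:offer} no such $x$ blocks $A$.
Thus $A \in \St(Z)$.

Theorems~\ref{the:order} and~\ref{the:extremal} now hold with the same proofs, $S(Z)$ being side~1's
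choice from the final set.
The proofs of Lemma~\ref{le:lower} and Theorem~\ref{the:lattice} apply to any family $\mathcal{B}$ of
stable agreements, with $W = \bigcap_{B \in \mathcal{B}} I(B)$ and $T = \bigcup_{B \in \mathcal{B}} B$,
where $W = X$ if the family is empty.
\end{proof}

\end{document}
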